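# Front or Back: One-Bit Advice within a Constant Factor of Hindsight in the Preemptive M/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitzenmacher studied queues in which one bit of advice sends each arriving job to the front or the back, according to whether its size is below a fixed threshold. We ask how much this bit can accomplish when the advisor may choose it in any way, even with knowledge of all future arrivals. For the preemptive M/G/1 queue we determine the best expected sojourn time up to a universal constant factor, for every service distribution and every load $\lambda<1$. A rule with no parameters is within such a factor: send a job to the front if it is no larger than the average remaining size in the queue. This rule is also never worse than the best fixed threshold. Predictions with bounded multiplicative error give a constant factor as well, when the load and distributions are known. As a consequence, in units of the mean service time, every choice of bits has expected sojourn time $\Omega((1-\lambda)^{-1/2})$. For power-law tails of index $1<\alpha<2$ the optimum is $\Theta((1-\lambda)^{-1/\alpha})$ as $\lambda\to1$, whereas no fixed threshold improves on $(1-\lambda)^{-1}$.

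## 1 Introduction

### 1.1 Motivation

A queue that can insert jobs only at its two ends needs one bit per job to operate. Mitzenmacher [10] lets this bit say whether the job's size, or predicted size, exceeds a threshold. He derives the resulting sojourn times, and his experiments show that one bit recovers much of the gain of Shortest Remaining Processing Time (SRPT) over First In First Out (FIFO).

A threshold is only one way to choose the bit. An advisor could also look at the queue, or, as in the theory of online algorithms with advice [3], at the whole future. Knowledge of the future can matter greatly: Spencer, Sudan, and Xu [13] show that it improves delay by an unbounded factor in an admission control problem. We therefore ask how good the best bits are, and what an advisor must know to find comparable ones.

Apart from [10], the closest work concerns two FIFO priority classes. Chen and Dong [4] find the heavy-traffic scaling of threshold rules. Liu, Lykouris, Shen, and Wierman [9] show, under regularity conditions, that a threshold attains the order of SRPT for lognormal or lighter tails, and that no state-independent assignment does so for a class of heavier tails. These results assume finite variance and concern assignments that ignore the state of the queue. Our lower bound covers all choices of front-or-back bits, and our main theorem requires neither a second moment nor heavy traffic.

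We study the following **average rule**. When a job of size $x$ finds $N$ jobs with total remaining work $L$, it goes to the front if $xN\le L$, and to the back otherwise. This is Smith's ratio rule [12], applied to the new job and to the queue viewed as a single block. A similar comparison with an average appears in the "large label last" heuristic for shortest paths [2].

### 1.2 Results

Let the service time $X$ have mean 1, and let the arrival rate be $\lambda<1$. For $w\ge0$, let $s(w)$ be the unique solution of

$$s=1+\lambda\,\mathbf E[\min(sX,w)].\tag{1}$$

Let $L_+$ be the stationary amount of work in the system, conditioned on being positive. Its distribution does not depend on the bits. Put

$$\Phi=\mathbf E[s(L_+)].$$

Write $S_{\rm avg}$ for the expected sojourn time under the average rule, and $S^*$ for the expected sojourn time when the bits are chosen optimally in hindsight.

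**Theorem 1.** *In the preemptive M/G/1 queue, for every service distribution of mean 1 and every $0<\lambda<1$,*

$$\frac{\Phi}{2304}\le S^*\le S_{\rm avg}\le 3\Phi .$$

The constant in the lower bound is large, and we have not optimized it. We also show the following.

- The average rule is at least as good as every fixed threshold (Theorem 2). The same holds without preemption when the variance is finite.
- Predictions accurate to within a factor $\mu$ suffice for expected sojourn time $O(\mu^3)S^*$, using a scheme that knows $\lambda$, $\mu$, and the joint distribution of sizes and predictions (Theorem 3).
- The least value of $S^*$ over all service distributions of mean 1 is $\Theta((1-\lambda)^{-1/2})$. We also find the heavy-traffic order of $S^*$ for every power-law tail (Section 5).

## 2 Single Queues and Front-or-Back Schemes

### 2.1 Notation and Model

Jobs arrive in a Poisson process of rate $\lambda$, with independent positive sizes distributed as $X$. We write

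$$\epsilon=1-\lambda,\qquad \bar F(T)=\Pr(X>T),\qquad \rho(T)=\lambda\mathbf E[X;X\le T],\qquad R(T)=\mathbf E[(X-T)^+].$$

The server always works on the job at the front, and jobs are never reordered. Except in Section 2.5, a job placed at the front preempts the job in service, with no loss of work.

Let $N(t)$ be the number of jobs present at time $t$ and $L(t)$ their remaining work. The process $L(t)$, and hence the busy periods, are the same for all bits. A busy period $[0,B]$ has mean length $1/\epsilon$ and contains $1/\epsilon$ jobs on average. For a scheme that starts afresh in each busy period, the expected sojourn time $S$ and the quantity $\Phi$ therefore satisfy

$$S=\epsilon\,\mathbf E\int_0^BN(t)\,dt,\qquad \Phi=\epsilon\,\mathbf E\int_0^Bs(L(t))\,dt.\tag{2}$$

Formally, $S^*=\epsilon\,\mathbf E[\min\int_0^BN(t)\,dt]$, where the minimum is over all assignments of bits in the busy period. By the strong law of large numbers, no sequence of bits has a smaller long-run average sojourn time.

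### 2.2 The Cost of a Placement

Suppose a job of size $x$ finds $N$ jobs and work $L$. At the front, it delays each of these jobs by exactly $x$. At the back, they delay it by exactly $L$. Call $c=xN$ or $c=L$, respectively, the *cost* of the placement. Since the order of two jobs never changes, the costs account for all time spent waiting. Thus

$$S=1+\mathbf E[c].\tag{3}$$

The average rule picks the smaller cost. This does not make it optimal, because a placement changes the values of $N$ seen by later jobs.

### 2.3 Threshold Schemes and the Function $s$

The function $s\mapsto s-\lambda\mathbf E[\min(sX,w)]$ is continuous and increases with slope at least $\epsilon$. Hence (1) has a unique solution, and it lies in $[1,1/\epsilon]$. With $m=s(w)$ and $T=w/m$, equation (1) says

$$\lambda\mathbf E[\min(X,T)]=1-\frac1m,\qquad\text{or equivalently}\qquad \epsilon+\lambda R(T)=\frac1m.\tag{4}$$

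For every $T\in[0,\infty]$ we have $\lambda\mathbf E[\min(sX,w)]\le s\rho(T)+\lambda\bar F(T)w$, with equality at $T=w/s$. Therefore

$$s(w)=\min_{0\le T\le\infty}\frac{1+\lambda\bar F(T)w}{1-\rho(T)}.\tag{5}$$

So $s$ is concave, nondecreasing, and Lipschitz, with $s(0)=1$. In particular $s(kw)\le ks(w)$ for $k\ge1$, and the right derivative satisfies $ws'(w)\le s(w)$.

Since $\mathbf E[L_+]=\mathbf E[X^2]/(2\epsilon)$, the formula of [10] for the preemptive scheme with threshold $T$ can be written

$$S_T=\frac{1+\lambda\bar F(T)\mathbf E[L_+]}{1-\rho(T)},\tag{6}$$

where $S_\infty=1/\epsilon$. Comparing (5) and (6) explains Theorem 1. The best threshold averages over $L_+$ and then minimizes over $T$. Up to a constant factor, the best advice does the same two operations in the opposite order.

### 2.4 The preemptive system

We first prove the upper bound $S_{\rm avg}\le3\Phi$.

Let $D(t)$ be the sum, over the jobs present, of the work strictly ahead of each job. It jumps by the cost $c$ at each arrival, and otherwise decreases continuously at rate $N-1$. Consider the potential

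$$G(t)=D(t)\,s(L(t)),$$

which is nonnegative and is zero at the start of the busy period. Abbreviate $s=s(L)$ and $s'=s'(L)$.

Between arrivals, $G$ has derivative $-(N-1)s-Ds'$ almost everywhere. An arrival of size $x$ has cost $c=\min(xN,L)\le L$. By concavity it increases $G$ by at most

$$(D+c)(s+xs')-Ds=Dxs'+cs+cxs'\le Dxs'+cs+xs.$$

Arrivals have rate $\lambda<1$ and mean size 1, so the terms involving $D$ have a nonpositive sum. The drift of $G$ is thus at most

$$s\,\bigl(2-N+\lambda\mathbf E[\min(NX,L)]\bigr),$$

where the expectation is over $X$ only.

If $N<s$, this is at most $2s\le3s-N$. If $N\ge s$, then (1) gives

$$\lambda\mathbf E[\min(NX,L)]\le\frac Ns\,\lambda\mathbf E[\min(sX,L)]=N-\frac Ns,$$

and the drift is at most $2s-N$. In both cases it is at most $3s-N$.

Let $B_k$ be the earliest of $B$, time $k$, and the $k$th subsequent arrival. Since $s$ is bounded, all quantities are integrable up to $B_k$, and Dynkin's formula gives

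$$0\le\mathbf E[G(B_k)]\le 3\,\mathbf E\int_0^{B_k}s(L(t))\,dt-\mathbf E\int_0^{B_k}N(t)\,dt .$$

Monotone convergence and (2) yield $S_{\rm avg}\le3\Phi$. ∎

The comparison with thresholds loses no constant. It can be viewed as one step of policy improvement, a method used for size-aware dispatching in [6].

**Theorem 2.** *In the preemptive system, $S_{\rm avg}\le S_T$ for every $T\in[0,\infty]$.*

*Proof.* We have just shown that $S_{\rm avg}$ is finite. Poisson arrivals see time averages, so an arrival sees $\mathbf E[N]=\lambda S_{\rm avg}$ and $\mathbf E[L]=\lambda\mathbf E[L_+]$. Its own size is independent of what it sees. Bound its cost by $XN$ when $X\le T$ and by $L$ otherwise. Then (3) gives

$$S_{\rm avg}\le1+\rho(T)S_{\rm avg}+\lambda\bar F(T)\mathbf E[L_+],$$

where the last term is absent if $T=\infty$. Now compare with (6). ∎

### 2.5 The non-preemptive system

Without preemption, we apply the average rule to the waiting jobs only. Assume $V=\lambda\mathbf E[X^2]/2$ is finite. Busy periods then have finite second moments, so the expected waiting time $W$ is finite.

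On average an arrival finds work $V$ in service, and $\lambda W$ waiting jobs with total work $\lambda V/\epsilon$. The same accounting gives $W\le V+\rho(T)W+\bar F(T)\lambda V/\epsilon$, that is,

$$W\le\frac{V(\epsilon+\lambda\bar F(T))}{\epsilon\,(1-\rho(T))}.$$

The right side is the waiting time of the non-preemptive threshold scheme in [10]. So the average rule is again at least as good as every threshold.

## 3 Adding Predictions

We return to the preemptive system and use the bounded multiplicative error model of Scully, Grosof, and Mitzenmacher [11]. A prediction of a job's size says little about its remaining work once the job is nearly finished. We avoid this difficulty by estimating the work only at times when no job present has been served.

**Theorem 3.** *Suppose each job has a prediction $Y$ with $Y\le X\le\mu Y$, and the pairs $(X,Y)$ are i.i.d. There is a randomized online front-or-back scheme with $S=O(\mu^3)\Phi$. It knows $\lambda$, $\mu$, and the law of $(X,Y)$, and observes only arrivals, predictions, and departures. The implied constant is absolute.*

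*Proof.* Divide the busy period into rounds. A round ends when all the jobs present at its start have left. By then the jobs sent to the front during the round have also left, and those sent to the back have received no service. So round $k$ starts with $N_k$ unserved jobs, of total size $L_k$.

*The scheme.* Let $w$ be $\mu$ times the sum of the predictions of these jobs, so that $L_k\le w\le\mu L_k$. Put $m=m_k=s(w)$, $T=w/m$, and $b=\lambda R(T)$. By (4), $\epsilon+b=1/m$.

Jobs with $Y>2T$ carry load at most $\lambda\mathbf E[X;X>2T]\le2b$. Jobs with $Y>T/\mu$ include all those with $X>T$, and so carry load at least $b$. During the round, send to the back every job with $Y>2T$, and independently with probability $p$ each job with $T/\mu<Y\le2T$. Choose $p$ so that the load sent to the back lies in $[b,2b]$. All other jobs go to the front.

The front jobs then have sizes at most $2\mu T$ and load $1-u$, where $1/m\le u\le2/m$. The back jobs have sizes above $T/\mu$ and load at most $2/m$, so they arrive at a rate $r\le2\mu/w$.

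*One round.* Condition on the history at the start of the round, including the true sizes. The length $Z$ of the round is a busy period of front jobs started by work $L_k$. It is independent of the stream of back jobs. Its first three cumulants are the standard expressions

$$\frac{L_k}{u},\qquad\frac{L_ka_2}{u^3},\qquad L_k\Bigl(\frac{a_3}{u^4}+\frac{3a_2^2}{u^5}\Bigr),$$

where $a_j=\lambda\mathbf E[X^j;\text{front}]\le(2\mu w/m)^{j-1}$. As $L_k\le w$, it follows that $\mathbf E[Z^{j+1}]=O(L_km(\mu wm)^j)$ for $j=0,1,2$. Hence

$$\mathbf E[Z(rZ)^j]=O\bigl(L_km(\mu^2m)^j\bigr),\qquad j=0,1,2.\tag{7}$$

Consider the expected integral of $N(t)$ over the round. The starting jobs contribute at most $N_k\mathbf E[Z]\le N_kL_km$. A front job of size $x$ stays for expected time $x/u$, so the front jobs contribute at most $\mathbf E[Z]/u\le L_km^2$. The back jobs contribute $r\mathbf E[Z^2]/2=O(\mu^2L_km^2)$. Since $N_km\le\mu^{-2}N_k^2+\mu^2m^2$, the total is at most

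$$\mu^{-2}L_kN_k^2+O(\mu^2)L_km_k^2.\tag{8}$$

Given $Z$, the number $N_{k+1}$ is Poisson with mean $rZ$, and the sizes of these jobs are i.i.d. The third moment of the Poisson distribution and (7) give

$$\mathbf E[L_{k+1}N_{k+1}^2]\le\frac2m\,\mathbf E\bigl[Z(1+3rZ+r^2Z^2)\bigr]=O(\mu^4)L_km_k^2.\tag{9}$$

*Summing over rounds.* In the first round $N_1=1\le m_1$. Thus (8) and (9) show that

$$\mathbf E\int_0^BN(t)\,dt=O(\mu^2)\,\mathbf E\sum_kL_km_k^2 .$$

In round $k$, the work of the starting and front jobs takes expected time $L_k/(2u)\ge L_km_k/4$ to first fall to $L_k/2$. Until then $s(L(t))\ge s(L_k/2)\ge m_k/(2\mu)$. So the expected integral of $s(L(t))$ over the round is at least $L_km_k^2/(8\mu)$. Summing and using (2) proves the theorem. ∎

## 4 One-Bit Advice with Knowledge of the Future

We now prove the lower bound in Theorem 1. The jobs sent to the front form a preemptive last-come first-served queue, which we call a *stack*. Sending a job to the back deletes it from the input of the stack. We show that a few deletions, even if chosen in hindsight, cannot keep the stack short. Many deletions, on the other hand, leave many jobs waiting at the back.

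### 4.1 Deleting Jobs from a Stack

The *position* of a job in a stack is the remaining work ahead of it.

**Lemma 4.** *Run a stack up to time $t$ on finitely many jobs of size at most $T$. Let $P$ be the number of ordered pairs of jobs present at $t$, not necessarily distinct, whose positions differ by less than $T$. Deleting any $d$ jobs from the input reduces the number present at $t$ by at most $\sqrt{2dP}$.*

*Proof.* Scan the jobs from the latest arrival to the earliest. For a job of size $x$, let $I$ be the amount of time between its arrival and $t$ that is not used by later jobs. Its remaining size at $t$ is $y=(x-I)^+$, and it leaves $(I-x)^+$ of this time to earlier jobs.

After the deletions, the available time is $I+\Delta$ instead, where $\Delta=0$ at the start of the scan. Passing a job updates $\Delta$ by

$$\Delta\leftarrow\Delta+x-y\quad\text{if the job is deleted},\qquad \Delta\leftarrow(\Delta-y)^+\quad\text{otherwise}.$$

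In particular $\Delta\ge0$ throughout. A job with $y>0$ is absent from the new system at time $t$ exactly when it is deleted or meets $\Delta\ge y$. Call such a job *lost*.

Each deletion adds $x\le T$ to $\Delta$, and each lost job subtracts exactly $y$. So the remaining sizes of the lost jobs sum to at most $dT$. A job with $y>0$ that is not lost resets $\Delta$ to zero, after which no job is lost until the next deletion. So the lost jobs form at most $d$ runs of consecutive jobs in the original stack.

A run of total remaining size $z$ splits into at most $z/T+1$ groups, within each of which positions differ by less than $T$. There are at most $2d$ groups in all, and the squares of their cardinalities sum to at most $P$. The Cauchy–Schwarz inequality completes the proof. ∎

We use two classical facts about the stationary M/G/1 stack with sizes $X'$ and load $1-1/m$.

- The number $H$ of jobs present has $\Pr(H\ge k)=(1-1/m)^k$. Given $H$, their remaining sizes are i.i.d. with density $\Pr(X'>y)/\mathbf E[X']$ [5, 7].
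- A job's sojourn time is distributed as a busy period, and so has second moment $m^3\mathbf E[X'^2]$.

**Lemma 5.** *Let jobs with i.i.d. sizes at most $T$ arrive in a Poisson process, with load $1-1/m$, where $m\ge12$. Put $\tau=64m^2T$. There is a random variable $\Xi\le\tau m$ with $\mathbf E[\Xi]\ge\tau m/5$ such that the following holds on every sample path. For every $b$ and every way of deleting $b$ of the jobs arriving in $(0,\tau]$, the number $H'(t)$ of jobs in the stack run on the rest satisfies*

$$\int_0^\tau H'(t)\,dt\ge\Xi-\tau b.$$

*Proof.* Add independent fictitious arrivals at negative times, and consider the stationary stack with no deletions. Let $X'$ denote a job size, and put

$$v=\lambda\mathbf E[X'^2]\le T,\qquad \ell=2vm^2\le\tau/32.$$

At time $t$, let $H(t)$ be the number of jobs in this stack. Let $J(t)$ be the number of them that arrived by time $t-\ell$, and let $P(t)$ be the pair count of Lemma 4. We estimate these three quantities.

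First, $\mathbf E[H]=m-1$ and $\mathbf E[H^2]=(m-1)(2m-1)$. Using $(z-a)^+\le z^2/(4a)$ for $a>0$, we get

$$\mathbf E[\min(H,m)]\ge\mathbf E[H]-\frac{\mathbf E[H^2]}{4m}\ge\frac{m-1}2\ge\frac{11m}{24}.$$

Second, if $B'$ denotes a sojourn time, the same inequality gives

$$\mathbf E[J]=\lambda\mathbf E[(B'-\ell)^+]\le\frac{vm^3}{4\ell}=\frac m8.$$

Third, the remaining sizes are at most $T$, and their mean is $\mathbf E[X'^2]/(2\mathbf E[X'])\ge v/2$. By Wald's identity, an i.i.d. sum of them needs at most $4T/v$ terms on average to reach $T$. Counting each pair from its member nearer the front gives $\mathbf E[P]\le8mT/v$.

Now define

$$\Xi=\int_\ell^\tau\Bigl(\min(H(t),m)-J(t)-\frac{v}{64T}P(t)\Bigr)dt .$$

Then $\Xi\le\tau m$, and

$$\mathbf E[\Xi]\ge\frac{31}{32}\Bigl(\frac{11}{24}-\frac18-\frac18\Bigr)\tau m\ge\frac{\tau m}5.$$

Fix any $b$ deletions and any $t\in[\ell,\tau]$. Let $d(t)$ count the deleted jobs that arrive in $(t-\ell,t]$. In a stack, earlier jobs do not affect later ones, so we may apply Lemma 4 to the arrivals in this interval. Their pair count is at most $P(t)$. Therefore

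$$H'(t)\ge H(t)-J(t)-\sqrt{2d(t)P(t)}\ge H(t)-J(t)-\frac{v}{64T}P(t)-\frac{32T}{v}d(t).$$

Finally, $\int d(t)\,dt\le\ell b$ and $32T\ell/v=\tau$. Integrating proves the lemma. ∎

### 4.2 A Single Window

In the next lemma, $N(t)$ is taken to be zero after the busy period ends.

**Lemma 6.** *For every $w>0$ there is a length $h(w)\ge w$ with the following property. If $t_0$ is a stopping time in the busy period with $L(t_0)=w$, then, conditionally on the arrivals up to $t_0$,*

$$\mathbf E\Bigl[\min\int_{t_0}^{t_0+h(w)}N(t)\,dt\Bigr]\ge\frac{h(w)\,s(w)}{2304}.$$

*The minimum is over all bits, both before and after $t_0$.*

*Proof.* Shift $t_0$ to 0 and let $m=s(w/192)$, so that $s(w)\le192m$. If $m<12$, take $h(w)=w$. Throughout this window $N(t)\ge1>s(w)/2304$.

Suppose $m\ge12$. Put

$$T=\frac{w}{192m},\qquad\tau=64m^2T,\qquad h(w)=2\tau=\frac{2mw}{3}.$$

By (4), the truncated sizes $\min(X,T)$ have load $1-1/m$. Let $\Xi$ be given by Lemma 5 for these sizes, and let $A(t)$ be the truncated work arriving in $(0,t]$.

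The martingale $A(t)-(1-1/m)t$ has variance at most $2\tau T=128(mT)^2$ at time $2\tau$. Let $\mathcal G$ be the event that its absolute value stays below $63mT$ on $[0,2\tau]$. By Kolmogorov's inequality, $\mathcal G$ fails with probability at most $128/63^2<1/30$. On $\mathcal G$,

$$w+A(t)-t\ge(192-63-128)mT=mT\qquad(0\le t\le2\tau).\tag{10}$$

In particular, the busy period lasts through the window.

Assume $\mathcal G$ holds, and fix any bits. Let $b$ be the number of jobs sent to the back during $(0,\tau]$.

*The first half.* The jobs sent to the front during $(0,\tau]$ form a stack that no other job delays. Truncating their sizes can only make them leave earlier. So Lemma 5 gives

$$\int_0^\tau N(t)\,dt\ge\max(0,\Xi-\tau b).$$

*The second half.* Let $t\in[\tau,2\tau]$. If some job present at time 0 is still present, then all $b$ jobs sent to the back are behind it, and $N(t)\ge b$.

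Otherwise every job present arrived after time 0. Let $K$ be the sum of $(x-T)^+$ over the sizes $x$ arriving in $(0,t]$. Then

$$w+A(t)+K-t=L(t)\le N(t)\,T+K,$$

and (10) gives $N(t)\ge m$. In either case $N(t)\ge\min(b,m)$.

Adding the two halves, the integral of $N$ is at least $\Xi$ if $b\le m$, and at least $\tau m\ge\Xi$ if $b>m$. On $\mathcal G$ this holds for all bits simultaneously. The expected minimum is therefore at least

$$\mathbf E[\Xi;\mathcal G]\ge\frac{\tau m}5-\frac{\tau m}{30}=\frac{h(w)\,m}{12}\ge\frac{h(w)\,s(w)}{2304}.\qquad∎$$

### 4.3 Completing the Proof of Theorem 1

Cover the busy period by windows, with $t_0=0$ and $t_{k+1}=t_k+h(L(t_k))$ as long as $t_k<B$. These are stopping times that do not depend on the bits. Since $h(w)\ge w$, each window contains an arrival or reaches the end of the busy period. So there are almost surely finitely many windows.

The process $L$, stopped at $B$, is a supermartingale, and $s$ is concave and nondecreasing. Given the history at $t_k$, with $L(t_k)=w$, Jensen's inequality therefore gives

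$$\mathbf E\int_{t_k}^{\min(t_{k+1},B)}s(L(t))\,dt\le h(w)\,s(w).$$

By Lemma 6, this is at most 2304 times the expected minimum of $\int N$ over the window. The minimum over the whole busy period is at least the sum of the minima over its windows. Summing over $k$ and using (2) gives $\Phi\le2304\,S^*$. ∎

### 4.4 Arbitrary Arrivals

Some assumption on arrivals is needed: on arbitrary sequences, no deterministic online scheme is within a constant factor of hindsight.

For $k\ge2$, release a batch at time 0 in the following order: one job of size $k+1$, then $k^2$ small jobs of total size $1/4$, then $k$ unit jobs. From a time $t_1$ on, release a long stream of jobs of size $\delta=1/(2k^2)$, one every $\delta$ time units. A scheme that spends half a unit of time on the batch after $t_1$ holds at least $k^2$ stream jobs for the rest of the stream.

If the scheme put some unit job at the front, take $t_1=1/4$. The small jobs are behind that job, so the scheme holds at least $k^2$ jobs throughout the stream. Sending exactly the unit jobs to the back would hold $k+2$.

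Otherwise take $t_1=k+1/4$. The unit jobs are behind the largest job, so the scheme holds at least $k$ jobs throughout the stream. Sending everything to the front would hold 2.

In both cases the limiting ratio, as the stream grows, is at least $k/2$.

## 5 Examples and Heavy-Traffic Results

By the Pollaczek–Khinchine formula, $L_+$ is a sum of independent copies of a variable $X_e$ with $\Pr(X_e>x)=R(x)$. The number of terms is geometric on $\{1,2,\dots\}$ with mean $1/\epsilon$. Writing $\gamma(w)=1-\mathbf E[e^{-X_e/w}]$, we obtain

$$1-\mathbf E[e^{-L_+/w}]=\frac{\gamma(w)}{\epsilon+\lambda\gamma(w)}.\tag{11}$$

Concavity and monotonicity give $s(x)\ge s(w)\min(x/w,1)\ge s(w)(1-e^{-x/w})$. So for every $w>0$,

$$\Phi\ge s(w)\,\frac{\gamma(w)}{\epsilon+\gamma(w)}.\tag{12}$$

### 5.1 A Square-Root Law

**Corollary 7.** *For every service distribution of mean 1 and every $0<\lambda<1$, we have $\Phi\ge1/(5\sqrt\epsilon)$, and hence $S^*=\Omega(1/\sqrt\epsilon)$. For every such $\lambda$ there is a distribution of mean 1 with $S^*\le2/\sqrt\epsilon$.*

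*Proof.* Choose $T$ with $\epsilon+\lambda R(T)=\sqrt\epsilon$, and let $w=T/\sqrt\epsilon$. By (4), $s(w)=1/\sqrt\epsilon$. Also $R(T)=\sqrt\epsilon/(1+\sqrt\epsilon)$, so

$$\gamma(w)\ge R(T)\,(1-e^{-\sqrt\epsilon})\ge\epsilon/4.$$

The first claim follows from (12).

For the second, let $X=1/\sqrt\epsilon$ with probability $\epsilon$, and $X=1/(1+\sqrt\epsilon)$ otherwise. Then $\mathbf E[X^2]\le2$, $\bar F(1)=\epsilon$, and $1-\rho(1)\ge\sqrt\epsilon$. Equation (6) gives $S_1\le2/\sqrt\epsilon$. ∎

### 5.2 Power-Law Service Times

**Corollary 8.** *Fix a distribution of mean 1 with $\bar F(x)=\Theta(x^{-\alpha})$ as $x\to\infty$, where $\alpha>1$. As $\epsilon\to0$, both $S^*$ and $S_{\rm avg}$ have the order shown in the middle column.*

| Tail index | Best bits and average rule | SRPT, Pareto sizes [1, 8] |
|---|---|---|
| $1<\alpha<2$ | $\epsilon^{-1/\alpha}$ | $\log(1/\epsilon)$ |
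| $\alpha=2$ | $\sqrt{\epsilon^{-1}\log(1/\epsilon)}$ | $\log^2(1/\epsilon)$ |
| $\alpha>2$ | $\epsilon^{-(1-1/\alpha)}$ | $\epsilon^{-(\alpha-2)/(\alpha-1)}$ |

*Proof.* Constants here may depend on the distribution, and we assume $\lambda\ge1/2$. Let $\beta=1-1/\alpha$.

Equation (4) reads $\epsilon s+\lambda sR(w/s)=1$. Both terms are at most 1, and one is at least $1/2$. Since $R(T)=\Theta((1+T)^{1-\alpha})$, the second term is $\Theta(s^\alpha/(s+w)^{\alpha-1})$. It follows that

$$s(w)=\Theta\bigl(\min(1/\epsilon,\,1+w^\beta)\bigr).$$

Next, $\gamma(w)=\Theta(w^{-1}\int_0^wR(x)\,dx)$. For large $w$ this has order $w^{1-\alpha}$, $w^{-1}\log w$, and $w^{-1}$ in the three cases. Let $w_\epsilon$ be $\epsilon^{-1/(\alpha-1)}$, $\epsilon^{-1}\log(1/\epsilon)$, and $\epsilon^{-1}$, respectively. Then $\gamma(w_\epsilon)=\Theta(\epsilon)$. The claimed order is $w_\epsilon^\beta$, which is $o(1/\epsilon)$. Thus (12) gives $\Phi=\Omega(w_\epsilon^\beta)$.

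For the upper bound, use the identity

$$x^\beta=\beta(1-\beta)\int_0^\infty\min(x/w,1)\,w^{\beta-1}dw.$$

By (11), $\mathbf E[\min(L_+/w,1)]=O(\min(1,\gamma(w)/\epsilon))$. Since $\beta<\min(\alpha-1,1)$,

$$\mathbf E[L_+^\beta]=O\Bigl(w_\epsilon^\beta+\frac1\epsilon\int_{w_\epsilon}^\infty\gamma(w)\,w^{\beta-1}dw\Bigr)=O(w_\epsilon^\beta).$$

So $\Phi=\Theta(w_\epsilon^\beta)$, and Theorem 1 applies. ∎

For $\alpha>2$, the exponent $1-1/\alpha$ is also the one approached by the two-class rules of Chen and Dong [4]. For $\alpha\le2$, equation (6) shows that every finite threshold has infinite expected sojourn time, and the only other choice gives $S_\infty=1/\epsilon$. In this range, looking at the queue gains a power of $1/\epsilon$.

### 5.3 Finite Variance

Fix a distribution with $\mathbf E[X^2]<\infty$, and take $w=\mathbf E[L_+]=\mathbf E[X_e]/\epsilon$. By (5) and (6), $s(w)=\min_TS_T$. As $\epsilon\to0$ we have $\gamma(w)\sim\epsilon$, so (12) gives

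$$\Phi\ge\bigl(\tfrac12-o(1)\bigr)\min_TS_T.$$

In heavy traffic with finite variance, the best threshold scheme of [10] is therefore itself within a universal constant factor of hindsight.

## 6 Conclusions

In the preemptive M/G/1 queue, the best front-or-back advice has expected sojourn time $\Theta(\mathbf E[s(L_+)])$. An advisor who knows only the new job's size, the number of jobs present, and their total work is within a constant factor of one who knows the future. The remaining gap to SRPT, which is a power of $1/(1-\lambda)$ for Pareto sizes up to logarithmic factors, comes from the restriction to the two ends of the queue.

Our bounds give $S_{\rm avg}\le6912\,S^*$, and we expect the true worst ratio to be far smaller. We have not determined the optimum without preemption. Theorem 3 also does not cover unbounded prediction errors, such as the exponential predictions of [10].

## References

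[1] N. Bansal and D. Gamarnik. Handling load with less stress. *Queueing Systems* 54, 2006.

[2] D. P. Bertsekas, F. Guerriero, and R. Musmanno. Parallel asynchronous label-correcting methods for shortest paths. *Journal of Optimization Theory and Applications* 88, 1996.

[3] J. Boyar, L. M. Favrholdt, C. Kudahl, K. S. Larsen, and J. W. Mikkelsen. Online algorithms with advice: a survey. *SIGACT News* 47, 2016.

[4] Y. Chen and J. Dong. Scheduling with service-time information: the power of two priority classes. arXiv:2105.10499, 2021.

[5] D. Fakinos. The G/G/1 queueing system with a particular queue discipline. *Journal of the Royal Statistical Society B* 43, 1981.

[6] E. Hyytiä, A. Penttinen, and S. Aalto. Size- and state-aware dispatching problem with queue-specific job sizes. *European Journal of Operational Research* 217, 2012.

[7] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

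[8] M. Lin, A. Wierman, and B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation* 68, 2011.

[9] C. Liu, T. Lykouris, J. Shen, and A. Wierman. Sparse predict and demote: optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.

[10] M. Mitzenmacher. Queues with small advice. arXiv:2006.15463, 2020.

[11] Z. Scully, I. Grosof, and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. *ITCS*, 2022.

[12] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3, 1956.

[13] J. Spencer, M. Sudan, and K. Xu. Queuing with future information. *Annals of Applied Probability* 24, 2014.
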